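# The Exact Convergence Rate of the Riemannian Proximal Primal-dual Algorithm is $T^{-5/6}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex optimization with nonlinear inequality constraints on Hadamard manifolds and, more generally, Hadamard spaces. The primal-dual algorithm of Wang, Zhu, Ma and Qi alternates a proximal step on the Lagrangian with a projected ascent step on the multipliers. Its known guarantee is $O(\log T/\sqrt T)$ and concerns the objective only. We determine its worst-case rate. With step sizes of order $T^{-1/6}$ and no dual regularization, the averaged iterate has objective error and constraint violation $O(T^{-5/6})$. The bound needs no smoothness, bounded domain or lower curvature bound. Conversely, no bounded nonincreasing step sizes, dual regularization or averaging rule can give a better exponent, even in Euclidean space. For a constant step $\eta$, there is a smooth problem in at most four variables on which every average of the iterates has error $\Omega(\eta^5)$ forever. Hence the $O(1/T)$ rate of alternating methods for bilinear problems does not extend to convex programs. We apply the upper bound to a geodesically convex form of metric learning.

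## I. Introduction

Many learning problems have variables in a curved space, such as the positive definite matrices, and carry inequality constraints as well. We consider

$$\min_{x\in M} f(x)\quad\text{subject to}\quad h(x)\preceq 0,\tag{1}$$

where $M$ has nonpositive curvature, and $f$ and the components of $h=(h_1,\dots,h_m)$ are geodesically convex.

A classical approach, going back to Arrow, Hurwicz and Uzawa [2], is to decrease the Lagrangian in $x$ and increase it in the multipliers. Wang, Zhu, Ma and Qi [1] proposed a Riemannian version with a proximal primal step. It uses neither extrapolation nor a quadratic penalty on $h$. We ask how fast this algorithm can converge.

### A. Previous Works

Primal-dual subgradient methods have rate $O(T^{-1/2})$ in Euclidean space [3]. Khuzani and Li [4] obtained a curvature-dependent analogue on manifolds. The analysis in [1] removes the curvature and bounds $\min_t f(x_t)-f(x_*)$ by $O(\log T/\sqrt T)$. It does not bound the constraint violation.

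More is known for bilinear coupling, where the iteration is the Arrow–Hurwicz method. Chambolle and Pock [5] proved an $O(T^{-1/2})$ rate. The rate $O(1/T)$ holds for unconstrained games [6] and for matrix games [7], [8]. It has recently been reported for bounded domains with Lipschitz convex terms [9, Table 78]. Alternating mirror descent with smooth regularizers has rates $O(T^{-2/3})$ [10] and $O(T^{-4/5})$ [11] on bilinear games.

For nonlinear convex-concave games in $\mathbb R^n$, Hait et al. [12] obtained $\tilde O(n^{2/3}T^{-2/3})$ by alternating a different algorithm, continuous Hedge. Euclidean convex programs can also be solved at rate $O(1/T)$ if a correction or extrapolation term is added [13], [14]. For the uncorrected iteration with nonlinear constraints, we know of no bound better than $O(T^{-1/2})$ under convexity alone, even in $\mathbb R^n$.

### B. Our Contributions

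1. We show that the term $\sum\eta_t^2$ in the standard bound can be replaced by $\sum\eta_t^6$. This gives the rate $O(T^{-5/6})$ for both objective and constraints in every Hadamard space.
2. We prove a matching lower bound. It holds for all nonincreasing steps below the reciprocal Lipschitz constant of $h$, all admissible dual regularization parameters, and all points of the convex hull of the iterates.
3. We show that with a constant step the averages can fail to converge to a solution. The failure is caused by nonlinear constraints that are strictly inactive at the solution.

Thus, for this algorithm, nonlinear constraints cost a factor $T^{1/6}$ over the bilinear rate, and curvature costs nothing further.

Our energy inequality (9) is a metric version of the one in [6]–[8]. Combining convexity inequalities at several time lags is an idea from the control-theoretic analysis of algorithms [15]. Prescribing a polygonal orbit and fitting a convex function to it was used against the heavy-ball method in [16]. The main new ingredients are the fifth-difference identity (15), Lemma 2, and the constraints (20).

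## II. Notation and Preliminaries

Let $(M,d)$ be a Hadamard space, that is, a complete CAT(0) space. Examples are Hadamard manifolds, Hilbert spaces and their closed convex subsets. Write $[a,b]_s$ for the point at fraction $s$ of the geodesic from $a$ to $b$. Convexity always means convexity along geodesics. We use three standard facts [17, Ch. II.1–II.3], [18].

**(H1)** $d^2([a,b]_s,o)\le(1-s)d^2(a,o)+s\,d^2(b,o)-s(1-s)d^2(a,b)$.

**(H2)** $d([a,b]_s,[a',b']_s)\le(1-s)d(a,a')+s\,d(b,b')$.

**(H3)** Let $\langle a,b\rangle_o=d(o,a)\,d(o,b)\cos\angle_o(a,b)$, where $\angle_o$ is the Alexandrov angle. The value is $0$ if $a=o$ or $b=o$. On a manifold it equals $\langle\exp_o^{-1}a,\exp_o^{-1}b\rangle$. For $a_\epsilon=[o,a]_\epsilon$, $b_\epsilon=[o,b]_\epsilon$ and $\epsilon\downarrow0$,

$$\frac{d^2(a_\epsilon,b_\epsilon)}{\epsilon^2}\to d^2(o,a)+d^2(o,b)-2\langle a,b\rangle_o,\qquad \frac{d^2(a,b_\epsilon)-d^2(a,o)}{\epsilon}\to-2\langle a,b\rangle_o .$$

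For points $z_0,\dots,z_3$, put $d_{ij}=d(z_i,z_j)$. Applying (H1) in both arguments of $d^2([z_0,z_2]_{3/4},[z_1,z_3]_{1/4})\ge0$ gives a case of the weighted quadruple inequality [19]:

$$3d_{01}^2+9d_{12}^2+3d_{23}^2+d_{03}^2-3d_{02}^2-3d_{13}^2\ge0 .\tag{2}$$

In Euclidean space the left side equals $\|z_3-3z_2+3z_1-z_0\|^2$.

Vector norms are Euclidean, and $[\cdot]_+$ and $\preceq$ act componentwise. Constants in $O(\cdot)$ are absolute.

## III. The Algorithm

Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$ for $\lambda\in\mathbb R^m_+$.

> **Algorithm 1** (Wang, Zhu, Ma and Qi [1]). Choose $x_0\in M$, a regularization parameter $\alpha\ge0$, and nonincreasing steps $\eta_t>0$ with $\alpha\eta_0\le1$. Set $\lambda_0=0$. For $t=0,1,\dots$, compute
>
> $$x_{t+1}=\arg\min_{x\in M}\Big\{L(x,\lambda_t)+\frac1{2\eta_t}d^2(x,x_t)\Big\},\tag{3}$$
>
> $$\lambda_{t+1}=\big[(1-\alpha\eta_t)\lambda_t+\eta_th(x_{t+1})\big]_+ .\tag{4}$$

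The parameter $\alpha$ is positive in [1]. We also allow $\alpha=0$, which will attain the best rate.

Put $U_T=\sum_{t<T}\eta_t$. Define geodesic averages by $\bar x_1=x_1$ and $\bar x_{t+1}=[\bar x_t,x_{t+1}]_{\eta_t/U_{t+1}}$. By induction, every convex function $\phi$ satisfies

$$\phi(\bar x_T)\le U_T^{-1}\sum_{t<T}\eta_t\,\phi(x_{t+1}).\tag{5}$$

**Assumption 1.** The function $f:M\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. Each $h_i$ is convex, and $\|h(x)-h(x')\|\le G\,d(x,x')$ for some $G>0$. The Lagrangian $L$ has a saddle point $(x_*,\lambda_*)$.

We write $f_*=f(x_*)$ and $D^2=d^2(x_0,x_*)+\|\lambda_*\|^2$.

**Theorem 1.** There are absolute constants $\bar\rho\in(0,1)$ and $K$ with the following property. Let Assumption 1 hold, let $\alpha=0$ and $G\eta_0\le\bar\rho$, and let $(t+1)\eta_t$ be nondecreasing. Put

$$E_T=D^2+\sum_{t<T}(G\eta_t)^6\,d^2(x_{t+1},x_*).$$

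Then for every $T\ge1$,

$$|f(\bar x_T)-f_*|\le\frac{KE_T}{U_T},\qquad \|[h(\bar x_T)]_+\|\le\frac{K\sqrt{E_T}}{U_T},\tag{6}$$

$$E_T\le D^2\exp\Big(K\sum_{t<T}(G\eta_t)^6\Big).\tag{7}$$

Appendix A contains the proof. In particular, if $M$ has diameter $R$ and the step is a constant $\eta$, the objective error is $O\big(D^2/(\eta T)+G^6R^2\eta^5\big)$.

For the converse, call an instance *normalized* if Assumption 1 holds with $G=1$ and $D\le1$. Define

$$\operatorname{err}(x)=f(x)-f_*+\|[h(x)]_+\|.$$

On a normalized instance, $\operatorname{err}(x)\ge L(x,\lambda_*)-f_*\ge0$.

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for all parameters of Algorithm 1 with $\eta_0\le1$.

(a) For every $T\ge1$ and $\tau\in(0,1]$, there is a normalized Euclidean instance with $f,h\in C^\infty$ on which

$$\operatorname{err}(x)\ge c\min\Big\{\tau^5,\ \Big(\sum_{t<T:\ \eta_t<\tau}\eta_t\Big)^{-1}\Big\}\qquad\text{for all }x\in\operatorname{conv}\{x_0,\dots,x_T\}.$$

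The reciprocal of an empty sum is $+\infty$.

(b) If $\eta_t\equiv\eta$, there is a normalized Euclidean instance with $f,h\in C^\infty$, at most $4$ variables and at most $14$ constraints, on which $\operatorname{err}(x)\ge c\eta^5$ for all $x\in\operatorname{conv}\{x_t:t\ge0\}$.

Appendix B contains the proof. The two theorems together give the rate.

**Corollary 1 (Exact non-asymptotic rate).** Under Assumption 1, take $\alpha=0$ and $\eta_t\equiv\bar\rho\,G^{-1}T^{-1/6}$. Then

$$|f(\bar x_T)-f_*|=O\big(GD^2T^{-5/6}\big),\qquad\|[h(\bar x_T)]_+\|=O\big(GD\,T^{-5/6}\big).$$

The steps $\eta_t=\bar\rho\,G^{-1}(t+1)^{-1/6}(1+\log(t+1))^{-1/3}$ give these bounds for all $T$ simultaneously, with an extra factor $(1+\log T)^{1/3}$.

Conversely, for every $T$ and all parameters with $\eta_0\le1$, some normalized instance has $\operatorname{err}\ge cT^{-5/6}$ throughout $\operatorname{conv}\{x_0,\dots,x_T\}$.

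Appendix C contains the proof.

The exponent has an informal explanation. An oscillating trajectory with steps of length $\eta$ bends by about $\eta^2$ at each iterate. A convex constraint can therefore be violated by $\eta^2$ at one iterate and hold at its neighbors. This creates a multiplier of size $\eta^3$. At the next iterate the same constraint can have an unrelated gradient of size $\eta^2$, which produces a spurious force of size $\eta^5$. Theorem 2 realizes this effect, and Theorem 1 shows that nothing worse occurs.

## IV. Application in Metric Learning

Let $M$ be the positive definite matrices with the affine-invariant metric. The model in [1] minimizes the LogDet divergence of $W$ from a prior $W_0$. It requires $v^\top Wv\le u$ for differences $v$ of similar samples, and $v^\top Wv\ge l$ for differences of dissimilar samples. The second kind of constraint is not geodesically convex.

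Following the use of $W^{-1}$ in [20], consider instead, for $v\ne0$,

$$h_v(W)=\log\frac{v^\top Wv}{u}\ \ \text{(similar pairs)},\qquad h_v(W)=\log\frac{l\,v^\top W^{-1}v}{\|v\|^4}\ \ \text{(dissimilar pairs)}.$$

Since $(v^\top Wv)(v^\top W^{-1}v)\ge\|v\|^4$, the constraints $h_v\le0$ imply the original ones.

Along a geodesic $W(s)=W^{1/2}e^{sA}W^{1/2}$, the quantity $v^\top W(s)^{\pm1}v$ is a nonnegative combination of the functions $e^{\pm sa_i}$, where $a_i$ are the eigenvalues of $A$. So each $h_v$ is convex and $1$-Lipschitz, and we may take $G=\sqrt m$. The objective is convex because $\operatorname{tr}(W(s)W_0^{-1})$ is convex and $\log\det W(s)$ is affine.

Whenever this restricted problem has a saddle point, Corollary 1 gives objective error $O(\sqrt m\,D^2T^{-5/6})$. Every original distance constraint then holds up to a factor $\exp(O(\sqrt m\,DT^{-5/6}))$.

## V. Conclusion

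The proximal primal-dual algorithm has worst-case rate $\Theta(T^{-5/6})$ on convex programs with Lipschitz constraints. The upper bound holds in every Hadamard space, and the lower bound already holds in Euclidean space.

The lower bound is specific to this algorithm. Its instances are smooth, but their second derivatives grow as the steps shrink. The exact exponent under a uniform Hessian bound remains open.

## VI. Appendix

### A. Proof of Theorem 1

Put $\rho_t=G\eta_t$ and $\rho=\rho_0$. The constant $\bar\rho$ is taken small enough for each step below. The step conditions give $(t+1)/(t+2)\le\eta_{t+1}/\eta_t\le1$. Define

$$d_t=d(x_t,x_*),\qquad r_t^2=d_t^2+\|\lambda_t-\lambda_*\|^2,\qquad v_t=d^2(x_t,x_{t+1})+\|\lambda_{t+1}-\lambda_t\|^2.$$

For $t\ge1$, define the slacks of the two updates:

$$P_t(x)=\eta_{t-1}\big(L(x,\lambda_{t-1})-L(x_t,\lambda_{t-1})\big)+\tfrac12\big(d^2(x,x_{t-1})-d^2(x,x_t)-d^2(x_t,x_{t-1})\big),$$

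$$Q_t(\lambda)=\eta_{t-1}\big(L(x_t,\lambda_t)-L(x_t,\lambda)\big)+\tfrac12\big(\|\lambda-\lambda_{t-1}\|^2-\|\lambda-\lambda_t\|^2-\|\lambda_t-\lambda_{t-1}\|^2\big).$$

Both updates are proximal steps. Strong convexity of their objectives, which follows from (H1), gives $P_t\ge0$ on $M$ and $Q_t\ge0$ on $\mathbb R^m_+$. We evaluate $P_t$ only on the convex set where $f$ is finite.

**1) Energy inequalities.** Let $g_t=L(x_t,\lambda_*)-L(x_*,\lambda_t)\ge0$. By definition,

$$2P_{t+1}(x_*)+2Q_{t+1}(\lambda_*)=r_t^2-r_{t+1}^2-v_t-2\eta_tg_{t+1}+2\eta_t\langle\lambda_{t+1}-\lambda_t,h(x_{t+1})-h(x_*)\rangle .$$

Young's inequality gives, for $t\ge0$,

$$2\eta_tg_{t+1}+2Q_{t+1}(\lambda_*)+r_{t+1}^2+\tfrac12v_t\le r_t^2+2\rho_t^2d_{t+1}^2 .\tag{8}$$

For $t\ge1$, let $L_t=L(x_t,\lambda_t)$ and

$$\delta_t=P_{t+1}(x_t)+Q_{t+1}(\lambda_t)=\eta_t\big(L_t+L_{t+1}-2L(x_{t+1},\lambda_t)\big)-v_t\ \ge0,$$

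$$c_t=\langle\lambda_t-\lambda_*,h(x_t)-h(x_*)\rangle=L_t-L(x_t,\lambda_*)-L(x_*,\lambda_t)+L(x_*,\lambda_*).$$

Eliminating $v_t$ in favor of $\delta_t$ in the identity above gives

$$\eta_t(g_t+g_{t+1})+2Q_{t+1}(\lambda_*)+r_{t+1}^2\le r_t^2+\eta_t(c_{t+1}-c_t)+\delta_t .\tag{9}$$

Fix $T$, and put $\bar r=\max_{t\le T}r_t$ and $B=E_T+\rho\bar r^2$. Steps 2–5 prove

$$\sum_{t=1}^{T-1}\delta_t=O(B).\tag{10}$$

**2) Choice of an endpoint.** We run the algorithm past time $T$, keeping the step constant if no further steps are specified. By (8), $r_{t+1}^2\le(1+4\rho^2)r_t^2$. On the range $T\le t\le T+\lceil1/\rho\rceil+41$ we therefore have $r_t^2=O(r_T^2)$. Summing (8) over this range gives $\sum v_t=O(r_T^2)$ there.

By averaging, some $N$ with $T+20\le N<T+20+\lceil1/\rho\rceil$ satisfies $\sum_{|t-N|\le20}v_t=O(\rho r_T^2)$. We also have $\sum_{t\le N+20}\rho_t^6d_{t+1}^2=O(B)$.

For nonincreasing weights $w_t\in[0,1]$, summation by parts in (8) gives

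$$\sum_{t\le N+20}w_tv_t\le2D^2+4\sum_{t\le N+20}w_t\rho_t^2d_{t+1}^2 .$$

Apply this with $w_t=\rho_t^4$ and with $w_t=1/(t+1)$. Distinguishing whether $\rho_t^4\ge1/(t+1)$ shows that $\rho_t^2/(t+1)\le\rho_t^6+\rho(t+1)^{-5/4}$. Hence

$$\sum_{t\le N+20}\Big(\rho_t^4+\frac1{t+1}\Big)v_t+\sum_{|t-N|\le20}v_t=O(B).\tag{11}$$

**3) Three summation identities.** Let $V_t=\sum_{s\ge0,\,|s-t|\le5}v_s$. We claim that positive indices $i,j,k,l$ within distance $4$ of $t$ satisfy

$$\eta_t\,|L(x_i,\lambda_j)-L(x_k,\lambda_l)|=O(V_t).\tag{12}$$

Indeed, $P_k(x_i)\ge0$ gives $\eta_t(L(x_i,\lambda_{k-1})-L(x_k,\lambda_{k-1}))\ge-O(V_t)$. Replacing $\lambda_{k-1}$ by $\lambda_j$ changes the left side by $\eta_t\langle\lambda_j-\lambda_{k-1},h(x_i)-h(x_k)\rangle=O(V_t)$. Interchanging $i$ and $k$ gives a two-sided bound. The same argument with $Q$ handles the second variable, which proves (12).

Let $\theta_t$ be either $1$ or $\rho_t^2$. Write $\mathcal S(\xi_t)=\sum_{t=10}^N\theta_t\xi_t$, and let $\approx$ denote equality up to $O(B)$. Suppose $\xi_t=O(V_t)$. By (11), $\mathcal S(\xi_t)$ changes by only $O(B)$ if we shift the index of $\xi_t$ by at most $4$, or multiply $\xi_t$ by $1+O(1/t)$. By (12), this applies to the summands of

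$$A_k=\mathcal S\big(\eta_t(L(x_{t+k},\lambda_t)-L_t)\big),\qquad\Lambda=\mathcal S\big(\eta_t(L_{t+1}-L_t)\big),$$

$$Z_k=\mathcal S\big(d^2(x_{t+k},x_t)+\|\lambda_{t+k}-\lambda_t\|^2\big),\qquad S_k=\mathcal S\big(P_t(x_{t+k})+Q_t(\lambda_{t+k})\big)\ge0 .$$

Note that $A_0=Z_0=0$ and $Z_{-k}\approx Z_k$.

The Lagrangian part of $P_t(x_{t+k})$ contributes $A_{k+1}-A_1$ to $S_k$. For $Q_t(\lambda_{t+k})$, write

$$L_t-L(x_t,\lambda_{t+k})=(L_t-L_{t+k})-\big(L(x_t,\lambda_{t+k})-L_{t+k}\big),$$

which contributes $-k\Lambda-A_{-k}$. Thus, for $-3\le k\le2$,

$$S_k\approx A_{k+1}-A_{-k}+A_0-A_1-k\Lambda+\tfrac12(Z_{k+1}-Z_k-Z_1).$$

The term $\Lambda$ cancels in each of the following combinations:

$$S_{-3}+S_2\approx S_{-1},\tag{13}$$

$$2S_{-1}+2S_1+(4Z_1-Z_2)\approx2(A_2-3A_1+3A_0-A_{-1}),\tag{14}$$

$$4S_{-1}+10S_1+2S_{-3}+(15Z_1-6Z_2+Z_3)\approx2(A_{-2}-5A_{-1}+10A_0-10A_1+5A_2-A_3).\tag{15}$$

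If $\sum a_i=\sum b_j=0$, then $f$ cancels from $\sum a_ib_jL(x_{t+i},\lambda_{t+j})$. For the short index ranges used here, this gives

$$\mathcal S\Big(\eta_t\Big\langle\sum_jb_j\lambda_{t+j},\sum_ia_ih(x_{t+i})\Big\rangle\Big)\approx\sum_{i,j}a_ib_jA_{i-j}.$$

Introduce

$$\kappa_t=2d^2(x_{t-1},x_t)+2d^2(x_t,x_{t+1})-d^2(x_{t-1},x_{t+1})\ge0,\qquad\zeta_t=\lambda_{t+1}-2\lambda_t+\lambda_{t-1},$$

$$\mu_t=\lambda_{t+1}-3\lambda_t+3\lambda_{t-1}-\lambda_{t-2},\qquad\Delta_t=h(x_{t+1})-2h(x_t)+h(x_{t-1}).$$

In (14), we have $4Z_1-Z_2\approx\mathcal S(\kappa_t+\|\zeta_t\|^2)$. Up to $O(B)$, the right side is

$$2\mathcal S\big(\eta_t\langle\zeta_t,h(x_{t+1})-h(x_t)\rangle\big)\le\mathcal S\big(\|\zeta_t\|^2+\rho_t^2v_t\big).$$

Taking $\theta_t=\rho_t^2$ and using (11), we obtain

$$\sum_{t=10}^N\rho_t^2\kappa_t=O(B).\tag{16}$$

From now on $\theta_t=1$. Inequality (2), applied to $x_{t-2},\dots,x_{t+1}$, and its Euclidean form for the multipliers give $15Z_1-6Z_2+Z_3\ge\mathcal S(\|\mu_t\|^2)-O(B)$. So (15) yields

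$$4S_{-1}+10S_1+2S_{-3}+\mathcal S(\|\mu_t\|^2)\le2\mathcal S\big(\eta_t\langle\mu_t,\Delta_t\rangle\big)+O(B).\tag{17}$$

**4) Controlling the nonlinearity of the constraints.** No smoothness is available to bound $\Delta_t$. We show that its contribution to (17) is controlled by the slacks and by $\kappa_t$.

**Lemma 1.** We have $d(x_t,[x_{t-1},x_{t+1}]_{1/2})\le\frac12\sqrt{\kappa_t}$. Moreover, for $j=1,2$,

$$d(x_{t+j},[x_t,x_{t+3}]_{j/3})\le\sqrt{\kappa_{t+1}}+\sqrt{\kappa_{t+2}}.$$

*Proof.* The first claim follows from (H1). Call the other two distances $e_1$ and $e_2$. The first claim and (H2) give $2e_1\le\sqrt{\kappa_{t+1}}+e_2$ and $2e_2\le\sqrt{\kappa_{t+2}}+e_1$. Add these inequalities. ∎

**Lemma 2.** Let $t\ge10$ and $\beta_t=\big(P_t(x_{t+1})+\sum_{s=t-2}^{t+1}\kappa_s\big)^{1/2}$.

(i) If $\nu\succeq0$, then $-\langle\nu,\Delta_t\rangle\le G\|\nu\|\beta_t$.

(ii) If $0\preceq\nu\preceq\lambda_{t+1}$, then $\eta_{t+1}\langle\nu,\Delta_t\rangle\le P_{t+2}(x_{t-1})+O(\rho_t\|\nu\|\beta_t)$.

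(iii) If $0\preceq\nu\preceq\lambda_{t-1}$, then $\eta_{t-1}\langle\nu,\Delta_t\rangle\le\frac13P_t(x_{t-3})+P_t(x_{t+1})+O(\rho_t\|\nu\|\beta_t)$.

*Proof.* Part (i) follows from convexity of $\langle\nu,h\rangle$ at the midpoint of $x_{t-1}$ and $x_{t+1}$, together with Lemma 1.

Take $i=t+2$ in (ii) and $i=t$ in (iii). Put

$$o=x_i,\qquad\phi=\eta_{i-1}\langle\nu,h(\cdot)-h(o)\rangle,\qquad\Psi=P_i-\phi .$$

The function $\phi$ is convex and $\ell$-Lipschitz, with $\ell=O(\rho_t\|\nu\|)$. Also $\phi(o)=\Psi(o)=0$ and $\Psi\ge-\phi$.

Since $\nu\preceq\lambda_{i-1}$, the function $\Psi$ is a convex function plus $\frac12d^2(\cdot,x_{i-1})-\frac12d^2(\cdot,o)$. Hence $\Psi+\frac12d^2(\cdot,o)$ is convex. Along a geodesic starting at $o$, the function $d^2(\cdot,o)$ is exactly quadratic. By (H1), both $\Psi$ and $P_i$ are convex along such geodesics.

*(ii)* Let $a=x_{t-1}$ and $y_j=[o,a]_{j/3}$. We have $\phi(y_1)\le\frac12\phi(y_2)$ and $-\phi(y_2)\le\Psi(y_2)\le\frac23\Psi(a)$. Therefore

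$$\phi(y_1)-2\phi(y_2)+\phi(a)\le\Psi(a)+\phi(a)=P_{t+2}(a).$$

By Lemma 1, replacing $y_1,y_2$ by $x_{t+1},x_t$ costs $O(\ell\beta_t)$.

*(iii)* Let $a=x_{t-1}$, $b=x_{t+1}$ and $y=[o,x_{t-3}]_{1/3}$. Then $d(y,a)\le2\beta_t$ and $P_t(y)\le\frac13P_t(x_{t-3})$.

Let $a_\epsilon,b_\epsilon,y_\epsilon$ be the points at fraction $\epsilon$ from $o$ toward $a,b,y$. Compare $o$ with $b_\epsilon$ in the minimization that defines $o=x_t$. Convexity of $L(\cdot,\lambda_{t-1})$ and (H3) give

$$\eta_{t-1}\big(L(b,\lambda_{t-1})-L(o,\lambda_{t-1})\big)\ge\langle a,b\rangle_o .$$

With (H1) and (H3), this implies

$$\limsup_{\epsilon\downarrow0}\frac{4d^2(o,[a_\epsilon,b_\epsilon]_{1/2})}{\epsilon^2}\le d^2(o,a)+d^2(o,b)+2\langle a,b\rangle_o\le\kappa_t+2P_t(b)\le2\beta_t^2 .$$

Let $z_\epsilon=[y_\epsilon,b_\epsilon]_{1/2}$. By (H2), it lies within $\frac\epsilon2d(y,a)$ of $[a_\epsilon,b_\epsilon]_{1/2}$. So $\limsup d(o,z_\epsilon)/\epsilon\le2\beta_t$. The two convexity properties of $\Psi$ give

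$$-2\ell\,d(o,z_\epsilon)\le2\Psi(z_\epsilon)\le\epsilon\big(\Psi(y)+\Psi(b)\big)+\tfrac{\epsilon^2}2\big(d^2(o,y)+d^2(o,b)\big).$$

Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $\Psi(y)+\Psi(b)\ge-4\ell\beta_t$. Hence

$$\eta_{t-1}\langle\nu,\Delta_t\rangle=\phi(a)+\phi(b)\le\phi(y)+\phi(b)+2\ell\beta_t\le P_t(y)+P_t(b)+6\ell\beta_t .\qquad∎$$

**5) Proof of (10).** The multipliers are nonnegative, so $[\mu_t]_+\preceq\lambda_{t+1}+3\lambda_{t-1}$. We can therefore write $\mu_t=\nu'+3\nu''-[-\mu_t]_+$ with $0\preceq\nu'\preceq\lambda_{t+1}$ and $0\preceq\nu''\preceq\lambda_{t-1}$. Each of the three parts has norm at most $\|\mu_t\|$. Lemma 2 and Young's inequality give

$$2\eta_t\langle\mu_t,\Delta_t\rangle\le(1+O(1/t))\big(2P_{t+2}(x_{t-1})+2P_t(x_{t-3})+6P_t(x_{t+1})\big)+\|\mu_t\|^2+O(\rho_t^2\beta_t^2).$$

Sum over $t$, shift indices, and use (16). Then (17) becomes

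$$4S_{-1}+10S_1+2S_{-3}\le4S_{-3}+(6+O(\rho^2))S_1+O(B).$$

For small $\bar\rho$, this implies $4S_{-1}\le2S_{-3}+O(B)$. By (13), $S_{-3}\le S_{-1}+O(B)$. Hence $S_{-1}=\sum_{t=9}^{N-1}\delta_t=O(B)$. The terms $\delta_1,\dots,\delta_8$ are $O(B)$ by (11) and (12). This proves (10).

**6) Conclusion.** Let $1\le T'\le T$. Add (8) for $t=0$ to (9) for $1\le t<T'$. Since $|c_t|\le G\bar r^2/2$ and the steps are monotone, summation by parts bounds $\sum\eta_t(c_{t+1}-c_t)$ by $\rho\bar r^2$. Thus

$$r_{T'}^2+\sum_{t<T'}\big(\eta_tg_{t+1}+Q_{t+1}(\lambda_*)\big)=O(E_T+\rho\bar r^2).$$

Maximize over $T'$, recalling that $r_0^2=D^2\le E_T$. For small $\bar\rho$ the term $\rho\bar r^2$ is absorbed, and we obtain

$$\bar r^2+\sum_{t<T}\big(\eta_tg_{t+1}+Q_{t+1}(\lambda_*)\big)=O(E_T).\tag{18}$$

By (4), $\sum_{t<T}\eta_th(x_{t+1})\preceq\lambda_T$. Also $\|\lambda_T\|\le D+\bar r$. With (5), this gives the constraint bound in (6).

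For the objective, note that

$$g_{t+1}\ge f(x_{t+1})-f_*+\langle\lambda_*,h(x_{t+1})\rangle,$$

$$Q_{t+1}(\lambda_*)\ge Q_{t+1}(\lambda_*)-Q_{t+1}(0)=\langle\lambda_*,\lambda_{t+1}-\lambda_t-\eta_th(x_{t+1})\rangle .$$

Since $\langle\lambda_*,\lambda_T\rangle\ge0$, (18) and (5) give $f(\bar x_T)-f_*\le O(E_T/U_T)$. The opposite bound follows from $f(\bar x_T)-f_*\ge-\|\lambda_*\|\,\|[h(\bar x_T)]_+\|$.

Finally, $E_{T+1}-E_T\le2\rho_T^6r_T^2=O(\rho_T^6E_T)$ and $E_0=D^2$. This gives (7). ∎

### B. Proof of Theorem 2

The instance has three parts. Linear constraints keep a variable $u$ oscillating. A variable $w$ keeps the multipliers of those constraints nonnegative. Nonlinear constraints, triggered by the oscillation, hold a variable $z$ away from its optimal value.

**1) Reductions.** Let $\Gamma(x)=L(x,\lambda_*)-f_*$. We use two scalings.

- Replacing $(f,h,\alpha,\eta_t)$ by $(\epsilon f,\epsilon h,\epsilon\alpha,\eta_t/\epsilon)$ preserves the iterates and multiplies $G$ and $\Gamma$ by $\epsilon$.
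- Replacing $f,h$ by $R^{-2}f(R\,\cdot)$ and $R^{-1}h(R\,\cdot)$ preserves $G$. It divides the iterates and $D$ by $R$, and divides $\Gamma$ by $R^2$.

We may therefore assume $\eta_0,\tau\le\epsilon_0$ for a small absolute constant $\epsilon_0\le1/8$. It suffices to construct an instance with $G\le6$, $D=O(1)$ and $\Gamma=\Omega(\gamma)$ on the convex hull of the iterates, where

$$\gamma=\min\Big\{\frac{\tau^5}{4096},\ \frac12\Big(\sum_{N\le t<T}\eta_t\Big)^{-1}\Big\},\qquad N=\#\{t<T:\eta_t\ge\tau\}.$$

For (b), take $\tau=\eta$ and $N=T=\infty$.

Fix a convex $C^\infty$ function $\chi\ge0$ with $\chi(0)=0$, $|\chi'|\le1$, and $\chi'=1$ on $[1/4,\infty)$. If $N=0$, take $f=\gamma\chi$, $h\equiv-1$ and $x_0=1$. The iterates up to time $T$ stay in $[1/2,1]$, where $\Gamma\ge\gamma/4$. So assume $N\ge1$.

**2) The case $\alpha>\gamma$.** On $\mathbb R$, take $f(x)=\gamma\chi(x/\gamma)-x$, $h(x)=x$ and $x_0=\gamma/2$. Then $(0,1)$ is a saddle point and $\Gamma(x)=\gamma\chi(x/\gamma)$. Choose $s_0\in(0,1/4)$ with $\chi'(s_0)=1/2$.

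We claim that $s_0\gamma\le x_t\le\gamma/2$ and $\lambda_t\le1/2$ for all $t$. Suppose this holds at time $t$. The increasing map $x\mapsto x+\eta_t(f'(x)+\lambda_t)$ sends $x_{t+1}$ to $x_t$. Its value is at most $s_0\gamma$ at $s_0\gamma$, and at least $\gamma/2$ at $\gamma/2$. So $x_{t+1}$ lies in the interval. Then $\lambda_{t+1}\le(1-\alpha\eta_t)/2+\eta_t\gamma/2\le1/2$.

Thus $\Gamma\ge\chi(s_0)\gamma$ on the convex hull, with $\chi(s_0)>0$. From now on assume $\alpha\le\gamma$.

**3) An orbit in convex position.**

**Lemma 3.** There are an integer $n$, a matrix $W=\operatorname{diag}(\omega_j)$ with $\omega_j\in[1,2]$, and vectors $p_t,q_t\in\mathbb R^n$ for $0\le t\le N$, such that

$$p_{t+1}=p_t-\eta_tWq_t,\qquad q_{t+1}=q_t+\eta_tWp_{t+1}.$$

All entries of $p_t$ and $q_t$ have absolute value at most $2b$, where $b=n^{-1/2}$. There are also $2$-Lipschitz affine functions $\ell_t$, $1\le t\le N$, with

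$$\ell_t(p_t)=0,\qquad\ell_t(0)\le-\tfrac12,\qquad\ell_t(p_s)\le-\tau^2/4\quad(1\le s\le N,\ s\ne t).$$

In case (b), $n=2$, all these objects have a common even period, and $s\ne t$ is read modulo that period.

*Proof.* Let $\vartheta(\epsilon)=2\arcsin(\epsilon/2)$, and identify $\mathbb R^2$ with $\mathbb C$.

In case (b), since $\vartheta(2\eta)\ge2\vartheta(\eta)$, we can choose $\omega\in[1,2]$ with $\vartheta=\vartheta(\eta\omega)=\pi/k$ for an integer $k$. Take $W=\omega I$ and

$$p_t=e^{\mathrm i\vartheta t},\qquad q_t=-\mathrm ie^{\mathrm i\vartheta(t+1/2)},\qquad\ell_t=\langle p_t,\cdot\rangle-1 .$$

The period is $2k$, and the margin is $1-\cos\vartheta\ge\eta^2/2$.

In case (a), first solve the recursion in $\mathbb C$ for a single frequency $\omega\in[1,2]$, starting from $(1,-\mathrm i)$. With $\epsilon=\eta_t\omega$, the step matrix is $\begin{pmatrix}1&-\epsilon\\ \epsilon&1-\epsilon^2\end{pmatrix}$. It has determinant $1$ and trace $2\cos\vartheta(\epsilon)$, and it preserves the real quadratic form $p^2+q^2-\epsilon pq$.

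Let $C_\epsilon$ be the positive square root of the matrix of that form. The step matrix is then $C_\epsilon^{-1}R_{\vartheta(\epsilon)}C_\epsilon$, where $R_\vartheta$ is rotation by $\vartheta$. We have $C_\epsilon=I+O(\epsilon)$ and $C_{\epsilon'}C_\epsilon^{-1}=I+O(|\epsilon-\epsilon'|)$. The steps are monotone, so these errors sum to $O(\epsilon_0)$. Uniformly in $t$ and $\omega$,

$$p_t(\omega)=e^{\mathrm i\varphi_t(\omega)}+O(\epsilon_0),\qquad q_t(\omega)=-\mathrm ie^{\mathrm i\varphi_t(\omega)}+O(\epsilon_0),\qquad\varphi_t(\omega)=\sum_{r<t}\vartheta(\eta_r\omega).$$

Collect these solutions for $J$ equally spaced frequencies in $[1,2]$, and scale by $J^{-1/2}$. This gives $p_t,q_t\in\mathbb C^J=\mathbb R^n$ with the required bound on their entries.

Let $p_t'=p_t-k_tWq_t$, where the real number $k_t$ is chosen so that $\langle p_t',W(q_{t-1}+q_t)\rangle=0$. The formulas above give $k_t=O(\epsilon_0)$. Set $\ell_t(p)=\langle p'_t,p-p_t\rangle$. This function is $2$-Lipschitz, and $\ell_t(0)=-1+O(\epsilon_0)$.

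Fix $s\ne t$, and put $U=|U_s-U_t|$ and $\Phi=|\varphi_s-\varphi_t|$. On $[1,2]$ we have $U\le\Phi'\le2U$ and $\Phi\le3U$.

*Suppose $U\ge1/4$.* Up to $O(\epsilon_0)$, the number $-\ell_t(p_s)$ is a Riemann sum for

$$\int_1^2(1-\cos\Phi)\,d\omega\ \ge\ \frac1{2U}\int_{\Phi(1)}^{\Phi(1)+U}(1-\cos y)\,dy\ \ge\ \frac12-\frac{|\sin(U/2)|}{U}.$$

The last expression is bounded below by a positive absolute constant. There are finitely many pairs $(s,t)$, so the required margin holds for small $\epsilon_0$ and large $J$.

*Suppose $U<1/4$.* Consider the slopes

$$e_r=\frac{\ell_t(p_{r+1})-\ell_t(p_r)}{\eta_r}=-\langle p'_t,Wq_r\rangle .$$

For $r$ between $s$ and $t$ inclusive, the phases $\varphi_r$ and $\varphi_t$ differ by at most $3/4$. Therefore

$$e_r-e_{r-1}=-\eta_{r-1}\langle p'_t,W^2p_r\rangle\le-\eta_{r-1}/2 .$$

By construction $e_{t-1}=-e_t$, so $e_{t-1}\ge\tau/4$ and $e_t\le-\tau/4$. Since the slopes decrease, $\ell_t(p_s)\le-\tau^2/4$. ∎

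**4) The target trajectory.** Let $\psi_{t+1}=(1-\alpha\eta_t)\psi_t-\alpha\eta_tp_t$. This recursion preserves the cube $[-2b,2b]^n$. In case (a), take $\psi_0=0$. In case (b), take a fixed point in the cube of the map over one period, so that $\psi_t$ is periodic. Put

$$F_t=\alpha(p_t+\psi_t),\qquad\tilde q_t=q_t+W^{-1}F_t,\qquad y_*=-\tilde q_0,\qquad y_t=\tilde q_t+y_* .$$

Then $F_{t+1}=(1-\alpha\eta_t)F_t-\alpha\eta_tWq_t$. Consequently $y_0=0$ and

$$p_{t+1}=p_t-\eta_t\big(W(y_t-y_*)-F_t\big),\qquad y_{t+1}=(1-\alpha\eta_t)y_t+\eta_t(Wp_{t+1}+\alpha y_*).\tag{19}$$

The entries satisfy $|F_{t,j}|\le4\gamma b$ and $|\tilde q_{t,j}|\le3b$. Also $y_{t+1}-y_t=\eta_t(Wp_{t+1}-\alpha\tilde q_t)$. Hence $|y_{t,j}|\le6b\min\{1,U_t\}$.

Next define scalars by $w_0=30(1+\alpha)$, $\sigma_0=0$ and

$$w_{t+1}=w_t-\eta_t\big(4(w_{t+1}-30\alpha)-30+\sigma_t\big),\qquad\sigma_{t+1}=(1-\alpha\eta_t)\sigma_t+\eta_tw_{t+1}.$$

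The variables $\hat w_t=w_t-30\alpha$ and $\hat\sigma_t=30-\sigma_t$ both start at $30$ and obey

$$\hat w_{t+1}=\frac{\hat w_t+\eta_t\hat\sigma_t}{1+4\eta_t},\qquad\hat\sigma_{t+1}=(1-\alpha\eta_t)\hat\sigma_t-\eta_t\hat w_{t+1}.$$

Suppose $0\le\hat\sigma_t/4\le\hat w_t\le\hat\sigma_t$. Since $\eta_t\le1/8$ and $\alpha\le1$,

$$\hat\sigma_t/4\le\hat w_{t+1}\le(1-2\eta_t)\hat\sigma_t\le\hat\sigma_{t+1}\le(1-\eta_t/4)\hat\sigma_t .$$

So the supposition holds for all $t$, and $\sigma_t\ge30(1-e^{-U_t/4})\ge6\min\{1,U_t\}$. In particular, $b\sigma_t\ge|y_{t,j}|$.

**5) The instance.** The variable is $x=(u,z,w)\in\mathbb R^n\times\mathbb R\times\mathbb R$. The objective and the first $2n$ constraints are

$$f(x)=-\langle Wy_*,u\rangle+\gamma\chi(z)+2(w-30\alpha)^2-30w,\qquad h_j^\pm(x)=\frac{bw\pm(\omega_ju_j+\alpha y_{*,j})}{\sqrt2}.$$

For the nonlinear constraints, write $\xi=(u,z)$ and $a=\tau^2/32$. Put $b_j=b$ for $j\le n$, $b_{n+1}=1$, and $F_{t,n+1}=\gamma$. The choice of $\gamma$ gives $|F_{t,j}|\le\tau a^2b_j$ for all $j\le n+1$.

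For each $j\le n+1$, sign $\varsigma\in\{\pm1\}$ and parity $\nu\in\{0,1\}$, add the constraint

$$H_{j,\varsigma,\nu}(x)=\max\Big\{-a(\varsigma\xi_j+4b_j),\ \max_{1\le t\le N,\ t\equiv\nu\ (\mathrm{mod}\ 2)}\Big(\frac{[\varsigma F_{t,j}]_+}{a\eta_{t-1}}+b_j\ell_t(u)\Big)\Big\}.\tag{20}$$

For $j=n+1$ we include only $\varsigma=+1$, so every constraint is nonincreasing in $z$. An empty inner maximum is omitted. In case (b), $t$ ranges over one period, which gives $4$ variables and $4+8+2=14$ constraints.

Consider a point with $\xi=(p_s,1)$, where $1\le s\le N$. The first piece of (20) lies in $[-6ab_j,-2ab_j]$. A piece with $t\ne s$ is at most $ab_j-8ab_j=-7ab_j$. So exactly one piece is maximal:

- If $s\equiv\nu$, it is the piece $t=s$, with value $[\varsigma F_{s,j}]_+/(a\eta_{s-1})$.
- If $s\not\equiv\nu$, it is the first piece. Its value is at most $-2ab_j$, and its gradient is $-a\varsigma$ times the $j$th unit vector.

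Let $x_*=(-\alpha W^{-1}y_*,0,0)$. There the linear constraints vanish, and all pieces of (20) are negative. Give the linear constraints the multipliers $(30(1+4\alpha)b\pm y_{*,j})/\sqrt2\ge0$, and give the others multiplier zero. Direct substitution shows

$$L(x,\lambda_*)-f(x_*)=\gamma\chi(z)+2w^2 .$$

Thus $(x_*,\lambda_*)$ is a saddle point, $\Gamma\ge\gamma\chi(z)$, and $\|\lambda_*\|=O(1)$.

The linear constraints contribute at most $4\|x-x'\|^2$ to $\|h(x)-h(x')\|^2$. Each constraint (20) contributes at most $a^2|\xi_j-\xi_j'|^2+4b_j^2\|u-u'\|^2$. The total is at most $(28+4a^2)\|x-x'\|^2$, so $G\le6$.

Finally, convolve the constraints with an even smooth probability density of sufficiently small support. This preserves convexity, the Lipschitz bound, monotonicity in $z$, and strict negativity of (20) at $x_*$. It leaves the linear constraints unchanged. It also leaves (20) unchanged near the finitely many points $\xi=(p_s,1)$. The instance is now $C^\infty$.

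**6) The run of the algorithm.** Put $x_1=(p_1,1,w_1)$ and start from $x_0=x_1+\eta_0\nabla f(x_1)$. Then $D=O(1)$, the $z$-coordinate of $x_0$ is at least $1$, and the first primal step produces $x_1$.

We claim that for $1\le t\le N$, we have $x_t=(p_t,1,w_t)$ and the multipliers are

$$\lambda^\pm_{t,j}=\frac{b\sigma_t\pm y_{t,j}}{\sqrt2},\qquad\lambda_{t,(j,\varsigma,\nu)}=\begin{cases}[\varsigma F_{t,j}]_+/a,&t\equiv\nu,\\0,&t\not\equiv\nu.\end{cases}$$

For $t=1$ this follows from $\lambda_0=0$, (19), and the two cases listed after (20). Suppose it holds at some $t<N$.

*Primal step.* At $(p_{t+1},1,w_{t+1})$, every nonlinear constraint with a nonzero multiplier is on its first piece. Together these constraints contribute $-\sum_\varsigma\varsigma[\varsigma F_{t,j}]_+=-F_{t,j}$ to the $j$th partial derivative of $L(\cdot,\lambda_t)$. The linear constraints contribute $Wy_t$ in $u$ and $\sigma_t$ in $w$.

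The stationarity equation for (3) therefore holds in $u$ by (19), and in $w$ by the definition of $w_{t+1}$. It holds in $z$ because $\gamma\chi'(1)=F_{t,n+1}$. Strong convexity identifies this point as $x_{t+1}$.

*Dual step.* The multipliers of the linear constraints follow (19) and the recursion for $\sigma_t$. The projection has no effect, because $b\sigma_{t+1}\ge|y_{t+1,j}|$.

A nonlinear constraint with $\nu\equiv t+1$ has its multiplier raised from $0$ to $[\varsigma F_{t+1,j}]_+/a$. One with $\nu\equiv t$ has its multiplier reset to $0$, because

$$|F_{t,j}|/a-2\eta_tab_j\le(\tau-2\eta_t)ab_j<0 .$$

This proves the claim.

For $N\le t<T$, monotonicity of the constraints in $z$ and stationarity in (3) give $z_{t+1}\ge z_t-\gamma\eta_t$. By the choice of $\gamma$, $z_t\ge1/2$ for all $t\le T$. Hence $\Gamma\ge\gamma\chi(1/2)\ge\gamma/4$ on the convex hull of the iterates. ∎

### C. Proof of Corollary 1

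For the constant step, $\sum_{t<T}(G\eta_t)^6=\bar\rho^6$ and $U_T=\bar\rho\,G^{-1}T^{5/6}$. For the decreasing steps, $(t+1)\eta_t$ is nondecreasing, $\sum_{t\ge0}(G\eta_t)^6=O(1)$, and $U_T\ge T\eta_{T-1}$. In both cases (7) gives $E_T=O(D^2)$, and (6) gives the upper bounds.

For the lower bound, apply Theorem 2(a) with $\tau=T^{-1/6}$. Among the first $T$ steps, those smaller than $\tau$ sum to at most $T^{5/6}$. ∎
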